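\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bA}{\boldsymbol{A}}\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bF}{\boldsymbol{F}}\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bI}{\boldsymbol{I}}\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bM}{\boldsymbol{M}}\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bV}{\boldsymbol{V}}\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bY}{\boldsymbol{Y}}\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bs}{\boldsymbol{s}}\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bu}{\boldsymbol{u}}\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}\newcommand{\bx}{\boldsymbol{x}}
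\newcommand{\by}{\boldsymbol{y}}\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}\newcommand{\bOm}{\boldsymbol{\Omega}}
\newcommand{\bnu}{\boldsymbol{\nu}}\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}\newcommand{\one}{\boldsymbol{1}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{Tr}\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Directed topology inference by local regression in networks with feedback:\\ consistency and sharp sample threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many topology inference methods regress the signal at each node on the other signals under a sparsity penalty. With feedback loops, the regressors are correlated with the noise, and with Gaussian data such regressions are expected to reveal only an undirected graph. This paper proves that, in large random networks with weights of order one, they reveal the directed graph. The model is $\by=\bA\by+\bv$, with $N$ nodes, average degree $d\ge\log^7N$, and Gaussian noise whose covariance is unknown and need not be diagonal. For $d\le N^{1/3-\delta}$, under a condition on the size or the sign of the weights, the derivative-penalized criterion of Moscu \emph{et al.} identifies the parents of every node. The Lasso does the same from $O(d^2\log^3N)$ samples. For unweighted graphs and $d\le N^{1-\delta}$, exact recovery has a sharp threshold at $2d$ samples. Above it, local least squares over binary coefficients succeeds. Below it, every estimator fails.
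\end{abstract}

\begin{IEEEkeywords}
directed topology inference, feedback loops, partial derivative sparsity, random matrices, sample complexity
\end{IEEEkeywords}

\section{Introduction}

Directed graphs describe who acts on whom in gene regulation, neural activity and markets, and they usually have to be estimated from signals measured at the nodes~\cite{mateos}. A convenient approach is local: each node predicts its own signal from the others, and retains as parents the nodes that it needs. Moscu, Borsoi, Richard and Bermudez~\cite{moscu} studied an online kernel version of this approach, in which the norms of the partial derivatives are penalized as in~\cite{rosasco}. Their method is meant to deliver a directed adjacency matrix. Their analysis describes how the iterates approach the minimizer of the penalized cost, and their first test case is the Gaussian model $\by=\bA\by+\bv$ on an unweighted directed graph with feedback. They leave open whether this minimizer identifies~$\bA$.

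There are classical reasons to doubt that it does. With feedback, the noise at a node reaches the parents of that node, so least squares is biased~\cite{haavelmo}. For Gaussian data, regression on all other nodes returns a row of the precision matrix. The Lasso is the standard tool for estimating this undirected structure~\cite{mb}, in which parents, children and co-parents are all neighbors.

We show that local sparse regression nevertheless recovers the directed graph in large random networks with weights of order one. The reason is that $\bI-\bA$ has many small singular values, so the network strongly amplifies the noise in many directions. A sparse combination of the signals picks up this amplified noise unless it is close to a combination of the structural equations. The penalty then selects the right equation. The same mechanism determines the number of samples required for an unweighted graph. It is twice the average degree, with no logarithmic factor.

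\subsection{Prior works}

Directed graphs with cycles are commonly identified with the help of exogenous inputs~\cite{bazerque}, interventions~\cite{hyttinen} or non-Gaussian noise~\cite{lacerda}; see the review~\cite{ni}. In the non-Gaussian case, \cite{oh} studies the number of samples needed to recover the strongly connected components and the edges between them. For Gaussian observations alone, the guarantees in~\cite{richardson,ghassami,khorasani} concern equivalence classes of models. For acyclic graphs with equal noise variances, the minimax sample size has order $d\log(N/d)$~\cite{gao}. To our knowledge, the literature contains neither a proof that node-wise sparse regression recovers a directed graph with feedback from such observations, nor a sharp sample threshold for this problem.

Several ideas used below have earlier sources. Econometricians know that endogeneity does little harm when the regressors vary much more than the noise~\cite{wold,stock}. Here this holds only along sparse directions, and unpenalized regression remains inconsistent. Minimizing an $\ell_1$ norm under one linear normalization was used in~\cite{sww} to find the sparse rows of a matrix. For binary regression with an independent Gaussian design, \cite{rxz} established the threshold $2d\log(N/d)/\log(1+\mathrm{SNR})$. Our threshold has this form, with an effective signal-to-noise ratio $N/d$ produced by the network. Lemma~\ref{lem:law} is a weak local law of the type proved in~\cite{ekyy,he}, and its proof uses the doubling argument of~\cite{bky}. The first step of Appendix~\ref{app:integer} is the expander argument of~\cite{berinde}. The main new estimates are Lemmas~\ref{lem:fixed} and~\ref{lem:integer}.

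\subsection{Notations and definitions}

Vectors and matrices are set in boldface, and sets in calligraphic letters. We write $\be_n$ for the $n$-th basis vector, $\one$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean or spectral norm. The graph has $N$ nodes and no self-loops. Node $m$ is a parent of node $n$ if $a_{nm}\neq0$. We set $\bB=\bI-\bA$. The rows of $\bA$ and $\bB$, written as column vectors, are $\ba_n$ and $\bb_n$. The columns of $\bB$ are $\bc_j$.

Throughout, $L=\log N$ and $N\to\infty$. Constants $c,C>0$ may change from line to line. They depend only on the fixed parameters of the statements, and all $O(\cdot)$ and $o(\cdot)$ terms are uniform over nodes and vectors. The model is defined only when $\bB$ is invertible. A statement holds \emph{with high probability} (w.h.p.) if the probability that $\bB$ is invertible and the statement fails tends to zero.

\subsection{Paper outline}

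Section~\ref{sec:problem} presents the model and the result on the derivative-penalized criterion. Section~\ref{sec:algo} gives two local estimators and their sample requirements. Section~\ref{sec:analysis} proves the theorems, and Section~\ref{sec:conclusion} concludes. The longer proofs of lemmas are in the appendices.

\section{Local problem formulation}
\label{sec:problem}

The graph signal at time $i=1,\dots,T$ satisfies
\begin{equation}
\by(i)=\bA\by(i)+\bv(i).
\label{eq:model}
\end{equation}
Fix $\delta>0$ and $\kappa\ge1$. We make the following assumptions.

\begin{enumerate}
\item[\textsf{A1)}] Each directed edge is present independently with probability $p=d/N$, where $L^7\le d\le N^{1-\delta}$. The weights of the edges are independent copies of a variable $\theta$ with a fixed law, and $0<\theta_{\min}\le|\theta|\le\theta_{\max}$.

\item[\textsf{A2)}] Given $\bA$, the vectors $\bv(i)$ are i.i.d. zero-mean Gaussian with covariance $\bSig$, where $\sigma^2\bI\preceq\bSig\preceq\kappa\sigma^2\bI$. The matrix $\bSig$ is unknown and may depend on $\bA$. It need not be diagonal, so hidden common causes are allowed.
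\end{enumerate}

If $\theta$ has a density, then $\bB$ is invertible almost surely. For constant weights, Theorem~1.11 of~\cite{br} gives, for every $t>0$,
\[
\Pr\Big\{s_{\min}(\bB)\le c\,t\,e^{-C\log(1/p)/\log d}\sqrt{p/N}\Big\}\le t+e^{-cd},
\]
where $s_{\min}$ is the smallest singular value. In that case, taking $t=N^{-1/2}$ yields
\begin{equation}
\Pr\{s_{\min}(\bB)\ge N^{-2}\}\to1.
\label{eq:smin}
\end{equation}

Let $\by_{-n}$ collect the signals at all nodes other than $n$. The expected cost minimized at node $n$ in~\cite{moscu} is
\begin{equation}
J_n(f)=\frac12\E\big\{(y_n-f(\by_{-n}))^2\big\}+\eta\sum_{m\ne n}\Delta_m(f),
\qquad
\Delta_m(f)=\sqrt{\E\big\{(\partial f/\partial y_m)^2\big\}},
\label{eq:cost}
\end{equation}
with expectations taken for a given $\bA$. Edges are declared by thresholding $\Delta_m$. We let $f$ range over the Sobolev space of functions that are square integrable, together with their first derivatives, under the law of $\by_{-n}$. For this criterion we need one further assumption.

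\begin{enumerate}
\item[\textsf{A3)}] Either (i) $\theta_{\max}^2\,\E|\theta|<\E\theta^2$, or (ii) $\theta>0$ and the minimization is restricted to functions that are nondecreasing in each variable.
\end{enumerate}

Case (i) includes weights of any constant magnitude below one, with either or both signs. Case (ii) includes unweighted graphs.

\begin{theorem}
\label{thm:pop}
Assume \textsf{A1}--\textsf{A3}, $d\le N^{1/3-\delta}$ and $L\le\eta d/\sigma^2\le N^{\delta}$. The following holds w.h.p. for all nodes $n$ and all $\epsilon\in[0,1]$. If $J_n(f)\le\inf J_n+\epsilon\eta$, then
\[
\max_{m\neq n}\big|\Delta_m(f)-|a_{nm}|\big|\le\epsilon+o(1).
\]
In particular, if $\epsilon\le\theta_{\min}/4$, thresholding $\Delta_m$ at $\theta_{\min}/2$ returns exactly the parents of every node.
\end{theorem}

\begin{proof}
See Section~\ref{sec:penalized}.
\end{proof}

Gaussian kernel expansions are dense in the Sobolev space. Under \textsf{A3}(i), the theorem therefore covers the optimal expansion of~\cite{moscu} whenever the dictionary is rich enough. No bound on the dictionary size is claimed.

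The penalty is essential. For $\eta=0$ and white noise, the unconstrained regression coefficients are $-[\bB^\top\bB]_{nm}/[\bB^\top\bB]_{nn}$. They are all $O(1/d)$ by Lemma~\ref{lem:paths} below, and they treat parents and children alike. The penalty thus raises the coefficients of the parents to their true values.

A condition such as \textsf{A3} is also needed. Suppose that all weights equal $\theta>1$ and that $f$ is unconstrained. Solving the equation of a child for $y_n$ gives a predictor of cost $(1+o(1))\eta d$. Any $f$ with $\Delta_m(f)=|a_{nm}|+o(1)$ costs at least $(\theta-o(1))\eta d$, so it is not a minimizer.

\section{Local algorithms}
\label{sec:algo}

The empirical version of~\eqref{eq:cost} over linear functions is the Lasso:
\begin{equation}
\hat\ba_n\in\arg\min_{\ba}\ \frac1{2T}\sum_{i=1}^T\big(y_n(i)-\ba^\top\by(i)\big)^2+\eta\|\ba\|_1.
\label{eq:lasso}
\end{equation}
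The minimum is over \emph{admissible} vectors, that is, vectors whose $n$-th entry is zero and which, under \textsf{A3}(ii), are nonnegative.

\begin{theorem}
\label{thm:lasso}
Under the hypotheses of Theorem~\ref{thm:pop}, there is a constant $C_1$ such that, if $T\ge C_1d^2L^3$, then w.h.p. all solutions of~\eqref{eq:lasso} satisfy $\max_n\|\hat\ba_n-\ba_n\|_\infty=o(1)$.
\end{theorem}

\begin{proof}
See Section~\ref{sec:penalized}.
\end{proof}

Thus $N$ separate convex programs recover the edges, their directions and their weights. For unweighted graphs, fewer samples suffice if each node searches over binary coefficients:
\begin{equation}
\hat\ba_n\in\arg\min\Big\{\sum_{i=1}^T\big(y_n(i)-\ba^\top\by(i)\big)^2:\ \ba\in\{0,1\}^N,\ [\ba]_n=0,\ \|\ba\|_1\le(1+1/L)d\Big\}.
\label{eq:binary}
\end{equation}

\begin{theorem}
\label{thm:sharp}
Assume \textsf{A1} and \textsf{A2} with $\theta\equiv1$, and fix $\epsilon>0$.
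\begin{enumerate}
\item[(a)] If $T\ge(2+\epsilon)d$, then w.h.p. $\ba_n$ is the unique solution of~\eqref{eq:binary} for every $n$. This remains true if an arbitrary unknown function of the past signals, with entries bounded in magnitude by $\kappa\sigma$, is added to the right-hand side of~\eqref{eq:model}.
\item[(b)] If $T\le(2-\epsilon)d$ and $\bSig=\sigma^2\bI$, the probability that any given estimator recovers $\ba_1$ tends to zero. This holds even if the estimator knows $\sigma$, $d$ and all the other rows of $\bA$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Sections~\ref{sec:upper} and~\ref{sec:lower}.
\end{proof}

\section{Theoretical analysis}
\label{sec:analysis}

\subsection{Relating the derivatives to linear coefficients}

Given $f$, let $[\ba]_m=\E\{\partial f/\partial y_m\}$ for $m\ne n$ and $[\ba]_n=0$. This vector is admissible. By Gaussian integration by parts, $f-\ba^\top\by$ is orthogonal to all linear functions of $\by_{-n}$. Since $\E\{y_n\,|\,\by_{-n}\}$ is linear, $f-\ba^\top\by$ is also orthogonal to $y_n-\ba^\top\by$. Writing $J_n(\ba)$ for the cost of the function $\ba^\top\by$, we obtain
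\begin{equation}
J_n(f)\ge J_n(\ba)+\eta\sum_{m\ne n}\big(\Delta_m(f)-|[\ba]_m|\big).
\label{eq:stein}
\end{equation}
Every term of the sum is nonnegative. It therefore suffices to study linear predictors, whose residuals are
\begin{equation}
y_n-\ba^\top\by=\bu^\top\bv,\qquad \bu=\bB^{-\top}\bx,\qquad \bx=\be_n-\ba.
\label{eq:res}
\end{equation}
The true row corresponds to $\bu=\be_n$. We shall prove that $\|\bu\|$ is large for its competitors.

\subsection{Preliminary estimates}

We use Bernstein's inequality in the following form~\cite{pinelis}. Consider a sum of martingale differences in a Euclidean space. If their norms are at most $b$ and their conditional second moments sum to at most $v$, then the sum has norm at most $C(\sqrt{vL}+bL)$ with probability at least $1-N^{-10}$.

Let $q=p\,\E\theta$, let $D=N\operatorname{Var}(a_{12})=(1+o(1))d\,\E\theta^2$, and let $\mu=D^{-1/2}$. With $\bW=\bA-\E\bA$, we have
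\begin{equation}
\bB=(1+q)\bI-q\one\one^\top-\bW.
\label{eq:split}
\end{equation}
By Bernstein's inequality, w.h.p. all in-degrees and out-degrees are $d+O(\sqrt{dL})$, all row and column sums of $\bW$ are $O(\sqrt{dL})$, and
\[
\|\bb_n\|_1=(1+o(1))d\,\E|\theta|,\qquad \|\bb_n\|^2=(1+o(1))D.
\]
We use these facts without further mention.

In the next lemma, edge directions are ignored, and two opposite edges form a cycle of length two.

\begin{lemma}
\label{lem:paths}
If $d\le N^{1/3-\delta}$, then w.h.p. any two nodes are joined by $O(1)$ paths of length at most three, and every node lies on $O(d/L)$ cycles of length at most four.
\end{lemma}

\begin{proof}
If a collection of possible subgraphs has $\lambda$ members present on average, then $k$ edge-disjoint members are present with probability at most $\lambda^k/k!$. For the paths between two given nodes, $\lambda\le CN^{-3\delta}$, and we take $k=\lceil1/\delta\rceil$. For the cycles through a given node, $\lambda\le CdN^{-3\delta}$, and we take $k=\lceil d/L\rceil$. A union bound excludes both events. A maximal edge-disjoint family shares an edge with every member present, so it remains to see that each edge lies in $O(1)$ of them. For paths this follows by induction on the length. For cycles it follows from the statement on paths.
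\end{proof}

For $\omega>0$, define
\[
\bS=\begin{bmatrix}0&\bB\\-\bB^\top&0\end{bmatrix},\qquad
\bG=(\omega\bI+\bS)^{-1}=\begin{bmatrix}\bQ&-\bF\\ \bF^\top&\bP\end{bmatrix},
\]
where $\bP=\omega(\bB^\top\bB+\omega^2\bI)^{-1}$, $\bQ=\omega(\bB\bB^\top+\omega^2\bI)^{-1}$ and $\bF=\bB\bP/\omega$. Since $\bS$ is skew-symmetric,
\begin{equation}
\bG\bG^\top=\bG^\top\bG=(\bG+\bG^\top)/(2\omega),\qquad \|\bG\|\le1/\omega.
\label{eq:ward}
\end{equation}
Hence row $\alpha$ and column $\alpha$ of $\bG$ both have squared norm $G_{\alpha\alpha}/\omega$.

\begin{lemma}
\label{lem:law}
Assume \textsf{A1}. Let $\omega_*=d^{3/2}/(NL)$, and let $\omega\in[\omega_*,\sqrt D]$ be deterministic. Then, w.h.p., the diagonal entries of $\bG$ are at most $2\mu$ and the other entries are $O(L\mu^2)$. If $\omega\le1$, the diagonal entries equal $\mu+O(L^{3/2}\mu^2)$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:law}.
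\end{proof}

\subsection{Analysis of the penalized criteria}
\label{sec:penalized}

Let $\bK$ be the matrix $\bB^\top\bB/D$ with its diagonal set to zero. For $j\neq l$, each nonzero product $B_{kj}B_{kl}$ corresponds to a distinct path of length one or two between $j$ and $l$. Lemma~\ref{lem:paths} thus gives $|K_{jl}|\le C/d$. The next lemma states that a combination of signals with moderate variance and moderate $\ell_1$ norm is nearly a fixed point of $\bK$.

\begin{lemma}
\label{lem:fixed}
Assume \textsf{A1} and $d\le N^{1/3-\delta}$. Then, w.h.p., for all $\bu\in\mathbb R^N$ and $\bx=\bB^\top\bu$,
\[
\|\bx-\bK\bx\|_\infty\le\frac{C\|\bx\|_1}{d\sqrt L}+C\sqrt{\frac{d^3L^3}{N}}\,\|\bu\|.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

Among these near fixed points, the $\ell_1$ norm singles out the true row. Set $r^2=N/(d^3L^4)$, so that $r^2\ge N^{3\delta}/L^4$.

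\begin{lemma}
\label{lem:select}
Under the hypotheses of Theorem~\ref{thm:pop}, the following holds w.h.p. for all $n$. If $\ba$ is admissible, $\|\ba\|_1\le\|\ba_n\|_1+2\kappa d/L$, and $\|\bu\|\le r$ in~\eqref{eq:res}, then $\|\ba-\ba_n\|_\infty=o(1)$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:fixed} gives $\|\bx-\bK\bx\|_\infty=o(1)$. Since $\|\bx\|_1=O(d)$, it follows that $\|\bx\|_\infty=O(1)$. Let $\phi=\bb_n^\top\bx/D=O(1)$. For $j\ne n$, separating the contribution of row $n$ yields
\begin{equation}
[\bK\bx]_j=\phi B_{nj}+\rho_j+O(1/d),\qquad
\rho_j=\frac1D\sum_{k\ne n}\ \sum_{l\notin\{j,n\}}B_{kj}B_{kl}x_l.
\label{eq:rho}
\end{equation}
Let $\cN$ be the set of parents and children of $n$. For $j\in\cN$, each nonzero term of $\rho_j$ gives a path of length at most three from $n$ to $l$ through $j$. By Lemma~\ref{lem:paths}, $\sum_{j\in\cN}|\rho_j|\le C\|\bx\|_1/d=O(1)$. Therefore $\sum_{j\in\cN}|x_j-\phi B_{nj}|=o(d)$. If $\bz$ denotes the restriction of $\bx$ to the complement of $\cN\cup\{n\}$, then
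\begin{equation}
\|\bx-\phi\bb_n-\bz\|_1=o(d).
\label{eq:decomp}
\end{equation}

Next, $\|\bK\bb_n-\bb_n\|_\infty=o(1)$. For the entries $j\ne n$, apply~\eqref{eq:rho} with $\bb_n$ in place of $\bx$. The coefficient $\phi$ becomes $1+o(1)$, and $\rho_j$ has $O(1)$ nonzero terms, since each gives a short path from $n$ to $j$. For the entry $n$, row $n$ contributes $1+o(1)$. Every other nonzero term gives a cycle of length at most three through $n$, and these terms contribute $O(1/L)$.

Multiplying~\eqref{eq:decomp} by $\bK$ now shows that
\begin{equation}
\|\bx-\phi\bb_n-\bK\bz\|_\infty=o(1),\qquad\text{and hence}\qquad 1-\phi=[\bK\bz]_n+o(1).
\label{eq:phi}
\end{equation}
The vectors $\bb_n$ and $\bz$ have disjoint supports. By~\eqref{eq:decomp} and the bound on $\|\ba\|_1$,
\begin{equation}
\|\bz\|_1\le(1-\phi)\,d\,\E|\theta|+o(d)=[\bK\bz]_n\,d\,\E|\theta|+o(d).
\label{eq:budget}
\end{equation}
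On the support of $\bz$, we have $K_{nl}=D^{-1}\sum_ka_{kn}a_{kl}$. Under \textsf{A3}(ii), these entries are nonnegative and $\bz\le0$, so $[\bK\bz]_n\le0$. Under \textsf{A3}(i), Lemma~\ref{lem:paths} shows that the sum has at most one nonzero term, except for $O(d/L)$ values of $l$. Thus $[\bK\bz]_n\le\theta_{\max}^2\|\bz\|_1/D+o(1)$. In both cases, \eqref{eq:budget} gives $\|\bz\|_1=o(d)$. Then $\|\bK\bz\|_\infty=o(1)$, and~\eqref{eq:phi} gives $\|\bx-\bb_n\|_\infty=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
By~\eqref{eq:stein}, we have $0\le\Delta_m(f)-|[\ba]_m|\le\epsilon$ for all $m$, and $J_n(\ba)\le J_n(\ba_n)+\eta$. Using~\eqref{eq:res}, the latter inequality gives
\[
\tfrac12\sigma^2\|\bu\|^2+\eta\|\ba\|_1\le\tfrac12\kappa\sigma^2+\eta\|\ba_n\|_1+\eta.
\]
The bounds on $\eta$ imply $\|\ba\|_1\le\|\ba_n\|_1+2\kappa d/L$ and $\|\bu\|^2\le CN^\delta\le r^2$. Lemma~\ref{lem:select} concludes the proof.
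\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lasso}]
Let $\bV=[\bv(1),\dots,\bv(T)]$. W.h.p., $\|\bV^\top\be_n\|^2\le2\kappa\sigma^2T$ for all $n$. Let $\bu$ correspond to $\hat\ba_n$ in~\eqref{eq:res}. Comparing the costs of $\hat\ba_n$ and $\ba_n$ gives
\begin{equation}
\|\hat\ba_n\|_1\le\|\ba_n\|_1+\kappa d/L,\qquad \|\bV^\top\bu\|^2\le C\sigma^2TN^\delta.
\label{eq:basic}
\end{equation}
By Lemma~\ref{lem:select}, it remains to show that $\|\bu\|\le r$.

We use Gordon's theorem~\cite{gordon}. Let $\cS$ be a subset of the unit sphere, with Gaussian width $w(\cS)=\E\sup_{\bs\in\cS}\bg^\top\bs$, where $\bg$ is standard Gaussian. A $T\times N$ standard Gaussian matrix maps every point of $\cS$ to a vector of norm at least $\sqrt{T-1}-w(\cS)-t$, with probability at least $1-e^{-t^2/2}$.

Condition on $\bA$, and let $\cS$ consist of the normalized vectors $\bSig^{1/2}\bu$ with $\|\bu\|\ge r$ and $\|\bB^\top\bu\|_1\le2\theta_{\max}d$. Take $\omega=d^{5/2}L^3/N$, and use the identity $\bu=\bF\bB^\top\bu+\omega\bQ\bu$. By~\eqref{eq:ward} and Lemma~\ref{lem:law}, the columns of $\bF$ have squared norm at most $2\mu/\omega$, and $\tr\{(\omega\bQ)^2\}\le\omega\tr\bQ\le2N\omega\mu$. Consequently,
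\[
w(\cS)\le\frac{Cd}{\sigma r}\,\E\|\bF^\top\bSig^{1/2}\bg\|_\infty+\frac1\sigma\,\E\|\omega\bQ\bSig^{1/2}\bg\|
\le\frac{Cd}{r}\sqrt{\frac{L\mu}{\omega}}+C\sqrt{N\omega\mu}\le CdL^{3/2}.
\]
If $C_1$ is large enough, then w.h.p. all these $\bu$ satisfy $\|\bV^\top\bu\|^2\ge\sigma^2Tr^2/4$. This is incompatible with~\eqref{eq:basic}.
\end{proof}

\subsection{Sufficient number of samples}
\label{sec:upper}

Lemma~\ref{lem:select} gives a variance ratio of about $N/d^3$ between wrong and true predictors. For integer vectors, a different argument gives a ratio of about $N/d$, over the whole range of $d$.

\begin{lemma}
\label{lem:integer}
Assume \textsf{A1} with $\theta\equiv1$. Fix $\gamma\in(0,1)$ and let $R^2=(N/d)^{1-\gamma}$. Then, w.h.p., every nonzero $\bx\in\mathbb Z^N$ with at most $2d$ nonzero entries and $\|\bB^{-\top}\bx\|\le2R$ satisfies
\[
\|\bB\sgn(\bx)\|_\infty\ge(1-o(1))d.
\]
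\end{lemma}

\begin{proof}
See Appendix~\ref{app:integer}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Choose $\gamma$ such that $(1-\gamma)(2+\epsilon)>2$. Let $\ba$ be feasible in~\eqref{eq:binary}, and suppose that $\bx=\be_n-\ba$ satisfies $\|\bB^{-\top}\bx\|\le R$. By Lemma~\ref{lem:integer}, there are a row $k$ and a sign such that $\pm\bb_k^\top\bx\ge(1-o(1))d$. Both vectors have squared norm at most $(1+o(1))d$, so $\bx'=\bx\mp\bb_k$ has $o(d)$ nonzero entries. Therefore $\|\bB\sgn(\bx')\|_\infty=o(d)$, while $\|\bB^{-\top}\bx'\|\le R+1$. A second application of the lemma forces $\bx'=0$. Since the only positive entry of $\bx$ is the $n$-th one, $\bx=\bb_n$.

Every wrong candidate thus has $\|\bu\|>R$. Given $\bA$ and the past, its residual at time $i$ is Gaussian with variance at least $\sigma^2R^2$. A function of the past only changes the conditional mean. The vector of its $T$ residuals therefore has density at most $(2\pi\sigma^2R^2)^{-T/2}$.

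W.h.p., the true rows all have cost at most $C\sigma^2T$. The ball of this squared radius in $\mathbb R^T$ has volume at most $(2\pi eC\sigma^2)^{T/2}$. Over all nodes, there are at most $(N/d)^{(1+o(1))d}$ candidates. The probability that a wrong one has cost at most $C\sigma^2T$ is therefore bounded by
\[
(N/d)^{(1+o(1))d}\,(eC/R^2)^{T/2}\to0.\qedhere
\]
\end{proof}

\subsection{Necessary number of samples}
\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
We may take $\sigma=1$ and a deterministic estimator. Let $\bY=\bB^{-1}\bV$ be the data matrix, and let $\bB'$ and $\bV'$ be $\bB$ and $\bV$ without their first rows. W.h.p., the kernel of $\bB'$ is spanned by one unit vector $\bnu$. Then
\[
\bY=\bY_0+\bnu\bt^\top,\qquad \bY_0=(\bI-\bnu\bnu^\top)\bY=(\bB')^{+}\bV',
\]
where $+$ denotes the pseudo-inverse. Condition on $(\bB',\bY_0)$, which is independent of the first rows of $\bB$ and $\bV$. The estimator becomes a function of $\bt\in\mathbb R^T$, and the first equation of the model reads
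\[
\beta\bt=\bzeta,\qquad \beta=\bb_1^\top\bnu,\qquad \bzeta=\bV^\top\be_1-\bY_0^\top\bb_1.
\]
Given $\bb_1$, the density of $\bt$ is at most $|\beta|^T(2\pi)^{-T/2}$. The conditional second moment of $\bzeta$ is $\bOm=\bI+\bY_0^\top\E\{\bb_1\bb_1^\top\}\bY_0$. Define the ellipsoid $\cE=\{\bz:\bz^\top\bOm^{-1}\bz\le TL\}$.

Three events have probability tending to one. First, $\bzeta\in\cE$, by Markov's inequality. Second, $N^{-2}\le|\beta|\le N$, by~\eqref{eq:smin}. Third, node $1$ has at least $(1-1/L)d$ parents, in which case its row has prior probability at most $p^{(1-1/L)d}$.

Split the values of $|\beta|$ into $O(L)$ intervals $[2^j,2^{j+1})$. In interval $j$, the first event implies $\bt\in2^{-j}\cE$. The decision regions of the estimator are disjoint. Hence the conditional probability that it succeeds and that the three events hold is at most
\begin{equation}
CL\,p^{(1-1/L)d}\,2^T(2\pi)^{-T/2}\operatorname{vol}(\cE)\le CL\,p^{(1-1/L)d}(4eL)^{T/2}\sqrt{\det\bOm}.
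\label{eq:success}
\end{equation}

We now bound $\det\bOm$ w.h.p., using Lemma~\ref{lem:law} at $\omega=\omega_*$. Let $\boldsymbol\Pi$ project onto the left singular vectors of $\bB$ whose singular values are below $\omega_*$. Its rank is at most $2\omega_*\tr\bQ\le Cd/L$. By~\eqref{eq:smin},
\[
\bY_0^\top\bY_0\preceq\bV^\top(\bB\bB^\top)^{-1}\bV\preceq\bV^\top\big(2\bQ/\omega_*+N^4\boldsymbol\Pi\big)\bV.
\]
Moreover, $\E\{\bb_1\bb_1^\top\}\preceq p\bI+\E\{\bb_1\}\E\{\bb_1\}^\top$. It follows that
\[
\bOm\preceq\bI+(2p/\omega_*)\bV^\top\bQ\bV+\bOm_1,
\]
where $\bOm_1\succeq0$ has rank $O(d/L)$ and, w.h.p., norm at most $N^C$. Given $\bA$, the middle term has expected trace at most $CTLN/d$, so its trace is w.h.p. at most $TL^2N/d$. The inequality of arithmetic and geometric means gives
\[
\det\bOm\le(1+L^2N/d)^T\,N^{O(d/L)}=(N/d)^{T+o(d)}.
\]
The bound~\eqref{eq:success} is then at most $(N/d)^{T/2-d+o(d)}$, which tends to zero.
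\end{proof}

\section{Conclusion}
\label{sec:conclusion}

In large random networks with strong feedback, the derivative-penalized criterion and the Lasso identify the parents of each node, although the data are Gaussian and the noise covariance is unknown. For unweighted graphs, exact recovery requires $(2+o(1))d$ samples, and a local estimator attains this number.

The results are asymptotic and concern linear instantaneous interactions. They rely on noise amplification, so they do not cover weakly coupled networks in which $\bI-\bA$ is well conditioned. The estimator~\eqref{eq:binary} is an exhaustive search, and we do not know whether $O(d)$ samples suffice in polynomial time.

\appendices

\section{Proof of Lemma~\ref{lem:law}}
\label{app:law}

Let $\bG^{(\alpha)}$ be the inverse of $\omega\bI+\bS$ after row and column $\alpha$ are deleted, and let $\bs_\alpha$ be column $\alpha$ of $\bS$ without its entry $\alpha$. These two objects are independent, and $\bG^{(\alpha)}$ also satisfies~\eqref{eq:ward}. For $\beta,\gamma\ne\alpha$, the Schur complement formulas are
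\begin{equation}
\frac1{G_{\alpha\alpha}}=\omega+\bs_\alpha^\top\bG^{(\alpha)}\bs_\alpha,\qquad
G_{\beta\alpha}=-G_{\alpha\alpha}[\bG^{(\alpha)}\bs_\alpha]_\beta,\qquad
G^{(\alpha)}_{\beta\gamma}=G_{\beta\gamma}-\frac{G_{\beta\alpha}G_{\alpha\gamma}}{G_{\alpha\alpha}}.
\label{eq:schur}
\end{equation}
Set $\psi=\sqrt{pL\mu/\omega}$. For $\omega\ge\omega_*$, we have $\psi\le CL\mu$.

\emph{Step 1: halving $\omega$.} Let $\Gamma(\omega)$ be the largest magnitude of an entry of $\bG$ or of any $\bG^{(\alpha)}$. The identity $\bG(\omega)-\bG(2\omega)=\omega\bG(\omega)\bG(2\omega)$ and~\eqref{eq:ward}, applied also to the minors, give
\[
\Gamma(\omega)\le\Gamma(2\omega)+\sqrt{\Gamma(\omega)\Gamma(2\omega)/2}.
\]
Hence $\Gamma(\omega)\le2\Gamma(2\omega)$. Also, $\Gamma(\omega)\le\mu$ for $\omega\ge\sqrt D$.

We show below that, for each $\omega\in[\omega_*,\sqrt D]$ and outside an event of probability $O(N^{-8})$, the bound $\Gamma(\omega)\le4\mu$ implies both $\Gamma(\omega)\le2\mu$ and the conclusions of the lemma. Descending through $O(L)$ dyadic scales then proves the lemma.

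\emph{Step 2: the mean of a column.} Delete one or two columns of $\bB$. Let $\bS'$ and $\bG'$ be the resulting matrices, and let $\bM\succeq0$ be the upper left block of $\bG'$. Suppose that the entries of $\bG'$ are at most $4\mu$ in magnitude.

Let $\bh=q\one$, padded with zeros when needed. Let $\bxi$ be the uniform probability vector on the remaining column indices, so that $\bS'\bxi$ is the average of the remaining columns. By~\eqref{eq:split} and the bound on the row sums of $\bW$, the vector $\br=\bh+\bS'\bxi+\omega\bxi$ has norm at most $C\sqrt{pL}$. Since $\bG'\bh=\bG'\br-\bxi$, relation~\eqref{eq:ward} yields
\begin{equation}
\|\bG'\bh\|_\infty\le C\psi,\qquad \bh^\top\bM\bh=\omega\|\bG'\bh\|^2\le C\psi^2/\mu.
\label{eq:mean}
\end{equation}

\emph{Step 3: concentration.} Since $\bB$ and $\bB^\top$ have the same law, it suffices to treat an index $\alpha$ that corresponds to a column $j$. Then $\bs_\alpha$ is $\bc_j=\bg_j-\bw_j$, padded with zeros, where $\bg_j=(1+q)\be_j-\bh$ and $\bw_j$ is column $j$ of $\bW$. Condition on the other columns, and suppose that the entries of $\bG^{(\alpha)}$ are at most $4\mu$ in magnitude. Bernstein's inequality, \eqref{eq:ward} and~\eqref{eq:mean} give
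\begin{equation}
\|\bG^{(\alpha)}\bs_\alpha\|_\infty\le C(\psi+L\mu)\le CL\mu.
\label{eq:linear}
\end{equation}
For the quadratic form, write
\[
\bw_j^\top\bM\bw_j=\sum_kM_{kk}W_{kj}^2+2\sum_kW_{kj}\sum_{l<k}M_{kl}W_{lj}.
\]
The first sum equals $(D/N)\tr\bM+O(\sqrt L)$. All the inner sums in the second one are at most $CL\mu$ in magnitude, as in~\eqref{eq:linear}. After truncating them at this level, we have a martingale, and Bernstein's inequality bounds it by $CL\mu\sqrt{dL}=O(L^{3/2})$.

Let $\bar g=\tr\bQ/N$. The matrix $\bM-\bQ$ has rank at most one and norm at most $1/\omega$. Therefore $\bw_j^\top\bM\bw_j=D\bar g+O(L^{3/2})$, which is $O(1/\mu)$. By~\eqref{eq:mean}, $\bg_j^\top\bM\bg_j\le CL^2\mu$. The Cauchy--Schwarz inequality bounds the cross term by $O(L)$, and we obtain
\begin{equation}
1/G_{\alpha\alpha}=\omega+D\bar g+O(L^{3/2}).
\label{eq:self}
\end{equation}

\emph{Step 4: solving the equation.} Because $\bB$ is square, $\tr\bP=\tr\bQ$. Thus~\eqref{eq:self} holds with the same $\bar g$ for all $2N$ indices. Since $\bar g$ lies between the smallest and the largest diagonal entries of $\bG$,
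\[
1/\bar g-D\bar g=\omega+O(L^{3/2}),\qquad 1/G_{\alpha\alpha}=1/\bar g+O(L^{3/2}).
\]
The left-hand side of the first equation decreases in $\bar g$ and vanishes at $\bar g=\mu$. It follows that $G_{\alpha\alpha}\le\mu+O(L^{3/2}\mu^2)$, with a matching lower bound when $\omega\le1$. By~\eqref{eq:schur} and~\eqref{eq:linear}, the off-diagonal entries are $O(L\mu^2)$, and the entries of $\bG^{(\alpha)}$ differ from those of $\bG$ by $O(L^2\mu^3)$. Hence $\Gamma(\omega)\le2\mu$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:fixed}}
\label{app:fixed}

Take $\omega=d^{5/2}L^3/N\in[\omega_*,1]$, for which $\psi$ has order $\mu^2/L$. We first prove that, for all $j\neq l$,
\begin{equation}
P_{jl}/P_{jj}=-K_{jl}+O\big(1/(d\sqrt L)\big).
\label{eq:refined}
\end{equation}

By the last formula in~\eqref{eq:schur}, the estimates of Lemma~\ref{lem:law} remain valid after one or two indices are deleted. Delete columns $j$ and $l$, and let $\bM$ be as in Step~2 of Appendix~\ref{app:law}. The block of $\bP$ indexed by $\{j,l\}$ is the inverse of $\omega\bI+[\bc_j,\bc_l]^\top\bM[\bc_j,\bc_l]$. Therefore
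\begin{equation}
P_{jl}/P_{jj}=-P^{(j)}_{ll}\,\bc_j^\top\bM\bc_l,\qquad P^{(j)}_{ll}=\mu+O(L^{3/2}\mu^2).
\label{eq:two}
\end{equation}
By Lemma~\ref{lem:paths}, the columns $\bc_j$ and $\bc_l$ share $O(1)$ nonzero positions. The diagonal of $\bM$ thus contributes $\mu\,\bc_j^\top\bc_l+O(L^{3/2}\mu^2)$ to $\bc_j^\top\bM\bc_l$.

Let $\bM^\circ$ be the off-diagonal part of $\bM$. Its contribution is
\begin{equation}
\bc_j^\top\bM^\circ\bc_l=\bg_j^\top\bM^\circ\bg_l-\bw_l^\top\bM^\circ\bg_j-\bw_j^\top\bM^\circ\bc_l.
\label{eq:three}
\end{equation}
The entries of $\bM^\circ$ are $O(L\mu^2)$, and its rows and columns have squared norm at most $2\mu/\omega$. By~\eqref{eq:mean},
\[
\|\bM^\circ\bh\|_\infty\le C(\psi+p\mu)\le C\psi,\qquad |\bh^\top\bM^\circ\bh|\le C(\psi^2/\mu+Np^2\mu).
\]
The first term of~\eqref{eq:three} is therefore $O(L\mu^2)$. Each of the vectors $\bz=\bM^\circ\bg_j$ and $\bz=\bM^\circ\bc_l$ satisfies
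\[
\|\bz\|_\infty\le CL^2\mu^2,\qquad \|\bz\|\le C\sqrt{dL\mu/\omega}=C\psi\sqrt N.
\]
For $\bM^\circ\bg_j$ and $\bM^\circ\bg_l$, this follows from the preceding bounds. For $\bM^\circ\bw_l$, it follows from Bernstein's inequality, applied to each entry and then to the whole vector.

The vector $\bw_l$ is independent of $\bM^\circ\bg_j$, and $\bw_j$ is independent of $\bM^\circ\bc_l$. A further application of Bernstein's inequality bounds the last two terms of~\eqref{eq:three} by
\[
C(\sqrt{dL}\,\psi+L^3\mu^2)\le C\mu/\sqrt L,
\]
where we used $d\ge L^7$. Substitution in~\eqref{eq:two} and a union bound over $j,l$ prove~\eqref{eq:refined}.

Finally, if $\bx=\bB^\top\bu$, then $\bP\bx=\omega\bF^\top\bu$. By~\eqref{eq:ward}, $|[\bP\bx]_j|\le\sqrt{\omega P_{jj}}\,\|\bu\|$. Divide by $P_{jj}$, insert~\eqref{eq:refined}, and note that $\omega/P_{jj}\le Cd^3L^3/N$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:integer}}
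\label{app:integer}

We split $\bB^{-\top}\bx$ into its large and small entries. The first two steps describe how $\bB^\top$ acts on each part.

\emph{Step 1: combinations of few rows.} Fix a set of $k\le N/(dL^2)$ rows. Each column with an index outside this set meets their supports independently, with probability $1-(1-p)^k\ge kp(1-L^{-2})$. By Chernoff's bound, the supports cover at least $(1-1/L)dk$ columns, except with probability $e^{-cdk/L^2}\le N^{-3k}$. W.h.p., this holds for all such sets.

Let $\bz$ have at most $N/(dL^2)$ nonzero entries, and order the corresponding rows by decreasing $|z_l|$. Call a nonzero entry $B_{lj}$ a repeat if an earlier row is nonzero in column $j$. The first $k$ rows contain at most $3dk/L$ repeats. By summation by parts, the sum of $|z_l|$ over all repeats is at most $3d\|\bz\|_1/L$. Now $\|\bB^\top\bz\|_1$ differs from $\sum_l|z_l|\,\|\bb_l\|_1$ by at most twice this sum, so
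\begin{equation}
\|\bB^\top\bz\|_1=(1+o(1))\,d\,\|\bz\|_1.
\label{eq:rip}
\end{equation}

\emph{Step 2: combinations with small coefficients.} Fix a set $\cI$ of rows and a nonempty set $\cS$ of columns. Let $\cJ$ be the union of $\cS$ and the supports of the rows in $\cI$, and define
\[
\cH=\{\bw:\ \bw_{\cI}=0,\ [\bB^\top\bw]_{\cJ^c}=0\},\qquad
\|\bw\|_*=\max\{\|\bw\|_\infty,\ L\sqrt p\,\|\bw\|\}.
\]
Condition on the rows in $\cI$, and then on the block $\cI^c\times\cJ^c$. This determines $\cH$ and leaves the law of the block $\cI^c\times\cJ$ unchanged. We may assume $\dim\cH\le|\cJ|$, since $\bB$ is singular otherwise.

A centered variable $X$ with $|X|\le1$ satisfies $\E e^{tX}\le\exp(e^t\,\E X^2)$ for $t>0$. Take $t=2\log L$. For any fixed signs $\varsigma_j$ and any fixed $\bw\in\cH$ with $\|\bw\|_*\le1$,
\[
\E\exp\Big(t\sum_{j\in\cJ}\varsigma_j[\bW^\top\bw]_j\Big)\le\exp\big(L^2p\|\bw\|^2|\cJ|\big)\le e^{|\cJ|}.
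\]
There are $2^{|\cJ|}$ choices of signs, and the unit ball of $(\cH,\|\cdot\|_*)$ has a $1/2$-net with at most $5^{|\cJ|}$ points. Thus, except with probability $N^{-3(|\cI|+|\cS|)}$,
\begin{equation}
\|[\bW^\top\bw]_{\cJ}\|_1\le\frac{4|\cJ|+3(|\cI|+|\cS|)L}{\log L}\,\|\bw\|_*\qquad\text{for all }\bw\in\cH.
\label{eq:small}
\end{equation}
By a union bound, \eqref{eq:small} holds w.h.p. for all pairs $(\cI,\cS)$.

\emph{Step 3: choosing the split.} Let $\bx$ be as in the lemma, with support $\cS$, and let $\bu=\bB^{-\top}\bx$. For $k\ge0$, set
\[
\lambda_k=(\log d)^kL\sqrt p\,\|\bu\|,\qquad \cI_k=\{l:|u_l|>\lambda_k\}.
\]
We have $|\cI_0|\le N/(dL^2)$. These sets cannot keep shrinking by a factor $\sqrt d$ and remain nonempty. Hence some $k$ with $1\le k\le1+2L/\log d$ satisfies either $\cI_k=\emptyset$ or $|\cI_{k-1}|\le\sqrt d\,|\cI_k|$.

Put $\cI=\cI_k$ and $\lambda=\lambda_k$. Since $(\log d)^k=N^{o(1)}$ and $\sqrt p\,\|\bu\|\le2N^{-\gamma\delta/2}$, we have $\lambda L=o(1)$. Write $\bu=\bz+\bw$, where $\bz$ is the restriction of $\bu$ to $\cI$. Then $\bw\in\cH$ and $\|\bw\|_*\le\lambda$. With $E=d\|\bz\|_1+|\cS|$, we also have
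\[
\lambda|\cI|\le\|\bz\|_1,\qquad |\cJ|\le|\cS|+2d|\cI|=o(N),\qquad \lambda|\cJ|\le2E.
\]

\emph{Step 4: the small entries are negligible.} The vector $\bB^\top\bw$ is supported on $\cJ$. We bound the three terms of~\eqref{eq:split} on this set, recalling that $q=p$. First, \eqref{eq:small} gives $\|[\bW^\top\bw]_{\cJ}\|_1=o(E)$.

Second, $\|\bw_{\cJ}\|_1=o(E)$. If $\cI$ is empty, this norm is at most $\lambda|\cS|$. Otherwise it is at most
\[
\lambda|\cI_{k-1}|+\lambda|\cJ|/\log d\le\sqrt d\,\|\bz\|_1+2E/\log d.
\]

Third, $\bB\one=(1+p-d)\one-\bW\one$ implies $(d-2)|\one^\top\bw|\le\|\bB^\top\bw\|_1+C\sqrt{NdL}\,\|\bw\|$. Therefore
\[
p|\cJ|\,|\one^\top\bw|\le\frac{2|\cJ|}{N}\|\bB^\top\bw\|_1+\frac{C\lambda|\cJ|}{\sqrt L}=o(\|\bB^\top\bw\|_1)+o(E).
\]
Together, these bounds give $\|\bx-\bB^\top\bz\|_1=\|\bB^\top\bw\|_1=o(E)$.

Since $\bx$ has integer entries, $|\cS|\le\|\bx\|_1$. Relation~\eqref{eq:rip} now yields $d\|\bz\|_1=(1+o(1))\|\bx\|_1$ and $E=O(\|\bx\|_1)$. Finally,
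\[
\|\bx\|_1=\sgn(\bx)^\top\bx\le\|\bB\sgn(\bx)\|_\infty\|\bz\|_1+o(\|\bx\|_1),
\]
which gives $\|\bB\sgn(\bx)\|_\infty\ge(1-o(1))d$. \hfill$\square$

\end{document}
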